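\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lin}{\mathcal{L}_n}
\newcommand{\Ran}{\mathcal{R}_n}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Average Entropy Functions of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over unbounded alphabets, the Shannon inequalities describe all average
entropy functions. We solve the corresponding problem for ensembles of
binary linear codes, up to an additive error that vanishes for subset sizes
far from $0$ and from the block length. The limiting region is a simplex.
Its vertices are the uniformly random linear ensembles, and its facets are
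the translates of one non-Shannon inequality whose coefficients come from a
theta series. The proof rests on a rigidity theorem. If an arbitrary
distribution on a finite binary vector space is reduced modulo the span of
many independent samples, then with high probability it either has no
sizeable nonzero atom or is nearly uniform on a subspace.
\end{abstract}

\section{Introduction}
Let $\mathbf X=(X_1,\ldots,X_n)$ be a discrete random vector, and let $h_m$
be the mean of $H(X_\alpha)$, in bits, over all index sets $\alpha$ of size
$m$. The sequence $h$ is the average entropy function of $\mathbf X$. It is
nondecreasing and concave, with $h_0=0$ \cite{Han}. Chen, He, Jiang and Wang
\cite{CHJW} proved that, after taking the closure, there is no other
constraint. They realized the extreme rays $\min(m,k)$ by Reed--Solomon codes
over a field that grows with $n$. They also suggested that averaging conceals
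the difference between linear and nonlinear codes, and they pointed to the
connection with MAP EXIT functions.

EXIT functions are mainly used for ensembles of binary linear codes, where
the field cannot grow. If $\mathbf X$ is uniform on such a code, then $h_m$
is the mean rank of $m$ columns of a generator matrix, also called the
information function \cite{HKL}. The increments $h_{m+1}-h_m$ are the
Bernstein coefficients of the MAP EXIT function on the erasure channel
\cite{AKB,MMU}. Random linear codes come within one bit of $\min(m,k)$, so
the whole effect of the field lies in the last bit. This is the scale of the
decoding overhead of a good erasure code, and of the corank of a random
square matrix. In this paper we determine the entire region at this scale.

Let $\Sigma_n$ be the set of nondecreasing concave sequences
$(h_0,\ldots,h_n)$ with $h_0=0$ and $h_1\le1$. It is the simplex with
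vertices $\min(m,k)$, $0\le k\le n$. We extend its members to concave
sequences on $\Z$ by setting $h_m=m$ for $m<0$ and $h_m=h_n$ for $m>n$.

\begin{definition}
Let $\Lin\subseteq\Sigma_n$ be the convex hull of the average entropy
functions of binary linear codes of length $n$, that is, the set of their
ensemble averages. Let $Z$ be the symmetric integer random variable with
\begin{equation}\label{eq:Z}
\E\, s^Z=\prod_{i\ge1}\frac{(1-2^{-i})^2}{(1-2^{-i}s)(1-2^{-i}s^{-1})},
\qquad \tfrac12<|s|<2 .
\end{equation}
Put $\rho_k(m)=\E\min(m,k+Z)$, and let $\Ran$ be the convex hull of
$\rho_0,\ldots,\rho_n$. Finally, put
\[
\theta_j=(-1)^j\bigl(2^{-j(j-1)/2}+2^{-j(j+1)/2}\bigr),\qquad j\in\Z .
\]
\end{definition}

Writing $*$ for convolution on $\Z$, we have
\[
(\theta*h)_m=2h_m-\tfrac32(h_{m-1}+h_{m+1})+\tfrac58(h_{m-2}+h_{m+2})
-\tfrac9{64}(h_{m-3}+h_{m+3})+\cdots .
\]
For the Reed--Solomon vertex $\min(m,k)$, this is about $-0.39$ at $m=k+1$.
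Its nonnegativity therefore does not follow from the Shannon inequalities.

\begin{theorem}\label{thm:region}
There are numbers $\varepsilon_d\to0$ and an absolute constant $C$ such that
the following hold for all integers $d\ge1$ and $n\ge6d$.
\begin{enumerate}
\item[(a)] Every $h\in\Lin$ satisfies
\begin{equation}\label{eq:theta}
(\theta*h)_m\ge-\varepsilon_d,\qquad d\le m\le n-d .
\end{equation}
\item[(b)] If $h\in\Sigma_n$ satisfies \eqref{eq:theta} with some
$\varepsilon\in[0,1]$ in place of $\varepsilon_d$, then there is a point of
$\Ran$ that differs from $h$ by at most $C(\varepsilon+1/d)^{1/3}$ at every
$m\in[3d,n-3d]$.
\item[(c)] For every point of $\Ran$, there is a point of $\Lin$ that
differs from it by at most $3\cdot2^{-d}$ at every $m\in[d,n]$.
\end{enumerate}
In particular, in the maximum norm on the coordinates $[3d,n-3d]$, the
Hausdorff distance between $\Lin$ and $\Ran$ tends to zero as $d\to\infty$,
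uniformly in $n$.
\end{theorem}

The main step is (a), which comes from a statement about arbitrary
distributions. Call a distribution on a vector space
\emph{$\varepsilon$-diffuse} if every nonzero vector has mass less than
$\varepsilon$. The mass of zero is unrestricted.

\begin{theorem}\label{thm:rigid}
For every $\varepsilon\in(0,1)$ there is an $m_0(\varepsilon)$ with the
following property. Let $\mu$ be any distribution on a finite vector space
$V$ over $\GF(2)$, and let $W_m$ be the span of $m\ge m_0(\varepsilon)$
independent samples from $\mu$. With probability at least $1-\varepsilon$,
the image of $\mu$ in $V/W_m$ is either $\varepsilon$-diffuse or within total
variation distance $\varepsilon$ of the uniform distribution on a subspace.
\end{theorem}

Thus an erasure threshold of bounded width can arise only by the mechanism of
a uniformly random code. To state one consequence, let $G_1,G_2,\ldots$ be
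independent with $\Prob(G_i\ge j)=2^{-ij}$ for $j\ge0$. Their sum $G$ is the
limiting overhead of a random linear code.

\begin{corollary}\label{cor}
Consider a sequence of binary linear $[n,k]$ codes with $k,n-k\to\infty$, and
read the columns of a generator matrix in uniformly random order.
Alternatively, consider independent samples from arbitrary distributions on
$\GF(2)^k$, with $k\to\infty$. Let $T$ be the number of vectors needed to
reach rank $k$. If $T-k$ converges in distribution to a finite random
variable, then the limit has the law of $G+Y$, where $Y$ is a nonnegative
integer random variable independent of $G$.
\end{corollary}

The closest earlier results we know are of two kinds. Universality theorems
show that a matrix whose entries are independent and not nearly constant has
the same limiting corank law as a uniform matrix \cite{KK,Maples,Wood}.
Theorem~\ref{thm:rigid} allows any dependence within a row, but does not say
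which alternative occurs. Pinning lemmas \cite{Montanari,CEGHR} apply to
arbitrary codes and give the diffuse alternative for most $m$.
Theorem~\ref{thm:rigid} describes the remaining values of $m$, which are the
ones that determine the boundary of $\Lin$.

The next section contains the proofs.

\section{Proof of the Theorems}
We first introduce a transform that takes $\Ran$ to $\Sigma_n$, and we
realize the vertices of $\Ran$ by codes. We then prove
Theorem~\ref{thm:rigid} and use it to finish Theorem~\ref{thm:region}.
Constants in $O(\cdot)$ are absolute.

\subsection{The transform and the vertices}
Write $Q=1/2$, $(a)_j=\prod_{0\le i<j}(1-aQ^i)$ and $c=(Q)_\infty$. We use
the $q$-binomial theorem and the Jacobi triple product
\cite[Ch.~2]{Andrews}:
\begin{equation}\label{eq:classical}
\sum_{j\ge0}\frac{(a)_j}{(Q)_j}x^j=\frac{(ax)_\infty}{(x)_\infty}
\quad(|x|<1),\qquad
c\,(s)_\infty(Q/s)_\infty=\sum_{j\in\Z}(-1)^jQ^{j(j-1)/2}s^j .
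\end{equation}

\begin{definition}
Let $\kappa$ be the law of $Z$. Let $\omega$ be its convolution inverse,
given by $\sum_j\omega_js^j=c^{-2}(Qs)_\infty(Q/s)_\infty$. Write
$(\nabla^2h)_m=h_{m-1}-2h_m+h_{m+1}$.
\end{definition}

Both kernels are symmetric, have sum $1$ and decay exponentially. They can
therefore be convolved in any order with a sequence of linear growth. Since
$\E Z=0$, we have $\rho_k=\kappa*\min(\cdot,k)$, and so
$\Ran=\kappa*\Sigma_n$. Multiplying the triple product by $1-s^{-1}$ gives
\begin{equation}\label{eq:deconv}
\theta*h=-c^3\,\nabla^2(\omega*h).
\end{equation}
Hence $\theta$ annihilates affine sequences, and
$(\theta*\rho_k)_m=c^3\,\mathbf 1\{m=k\}\ge0$.

\begin{lemma}\label{lem:random}
The expected rank $r(k,m)$ of a uniform binary $k\times m$ matrix satisfies
$|r(k,m)-\rho_k(m)|\le3\cdot2^{-\max(k,m)}$.
\end{lemma}

\begin{IEEEproof}
Draw uniform vectors from $\GF(2)^k$, and let $\tau_k$ be the number drawn
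when their span first contains a further independent uniform vector $f$. Then
$r(k,m)=\sum_{0\le t<m}\Prob(\tau_k>t)=\E\min(m,\tau_k)$.

Let $J$ be independent of the $G_i$, with $\Prob(J\ge j)=2^{-j}$. The numbers
of draws wasted at codimensions $i=1,\ldots,k$ are jointly distributed as the
$G_i$. Independently of them, the first span containing $f$ has codimension
distributed as $\min(J,k)$. So we may take
\[
\tau_k=k-\min(J,k)+\sum_{J<i\le k}G_i .
\]
By \eqref{eq:classical} with $a=Qs$ and $x=Q/s$, the variable
$-J+\sum_{i>J}G_i$ has generating function
\[
(1-Q)\frac{c}{(Qs)_\infty}\sum_{j\ge0}\frac{(Qs)_j}{(Q)_j}(Q/s)^j
=\frac{c^2}{(Qs)_\infty(Q/s)_\infty}.
\]
We may therefore take it to be $Z$. Then
$\E|\tau_k-k-Z|\le\E(J-k)^++\sum_{i>k}\E G_i\le3\cdot2^{-k}$. Both $r(k,m)$
and $\rho_k(m)$ are symmetric in $k$ and $m$, and the lemma follows.
\end{IEEEproof}

The sequence $r(k,\cdot)$ belongs to $\Lin$, since it is the average over a
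uniform $k\times n$ generator matrix. Taking convex combinations proves
Theorem~\ref{thm:region}(c).

\subsection{Proof of Theorem~\ref{thm:rigid}}
Let $f,e_1,e_2,\ldots$ be independent samples from $\mu$. Let $W_t$ be the
span of $e_1,\ldots,e_t$, and let $\F_t=\sigma(e_1,\ldots,e_t)$. Call the
step from $t$ to $t+1$ a \emph{stall} if $e_{t+1}\in W_t$. The number of
stalls up to time $t$ is $\nu_t=t-\dim W_t$. Fix $m$, and define
\[
x_t(v)=\mu(v+W_t),\qquad z_t(v)=2^m\,\frac{x_t(v)}{|W_t|}.
\]
Then $z_m=2^{\nu_m}x_m$. Whether or not the step is a stall,
\begin{equation}\label{eq:avg}
z_{t+1}(v)=\tfrac12\bigl(z_t(v)+z_t(v+e_{t+1})\bigr).
\end{equation}
Put
\[
\phi(z)=\frac z{1+z},\qquad
\Delta_m=\E\bigl[\phi(z_m(f))-\phi(z_{m+1}(f))\bigr].
\]
The function $\phi$ is concave, whereas $z\phi(z)$ is strictly convex. We
will view the extra sample in $z_{m+1}$ in two ways. If it is inserted early
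in the sequence, concavity shows that $\Delta_m$ is small. If it is placed
last, convexity shows that $\Delta_m$ measures the failure of translation
invariance.

\begin{lemma}\label{lem:stable}
$\limsup_{m\to\infty}\sup_{V,\mu}\Delta_m\le0$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: inserting a sample.} For $0\le t\le m$ put
\[
A_t(v)=\E[\phi(z_m(v))\mid\F_t],\qquad
B_t(v)=\E[\phi(z_{m+1}(v))\mid\F_t],\qquad D_t=A_t-B_t .
\]
These functions are constant on the cosets of $W_t$. Fix $t<m$, and write
$e=e_{t+1}$ and $\alpha_t=A_{t+1}-A_t$. Let $z'$ be defined like $z_m$, but
from the $m$ samples $e_i$ with $i\le m+1$, $i\ne t+1$. The averaging
operations \eqref{eq:avg} commute, so
$z_{m+1}(v)=\frac12(z'(v)+z'(v+e))$. The law of $z'$ given $\F_{t+1}$ is the
law of $z_m$ given $\F_t$. Concavity of $\phi$ gives
\[
B_{t+1}(v)\ge\tfrac12\bigl(A_t(v)+A_t(v+e)\bigr).
\]
Since $A_{t+1}(v)=A_{t+1}(v+e)$, it follows that
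\begin{equation}\label{eq:insert}
D_{t+1}(v)\le\tfrac12\bigl(\alpha_t(v)+\alpha_t(v+e)\bigr).
\end{equation}

Define
\[
\pi_t=\frac{x_t(f+e)}{x_t(f)+x_t(f+e)} .
\]
For any $\F_{t+1}$-measurable function $F$ on $V/W_t$, with $0/0=0$,
\[
\E[\pi_tF(f)\mid\F_{t+1}]
=\sum_{v\in V/W_t}\frac{x_t(v)\,x_t(v+e)}{x_t(v)+x_t(v+e)}\,F(v).
\]
This is unchanged when $F$ is replaced by $F(\cdot+e)$. Apply this to
$F=\alpha_t^2$ and use \eqref{eq:insert}. We obtain
\begin{equation}\label{eq:energy}
\sum_{t<m}\E\bigl[\pi_t\,(D_{t+1}(f)^+)^2\bigr]
\le\sum_{t<m}\E\bigl[\alpha_t(f)^2\bigr]\le1 .
\end{equation}
The last inequality holds because $A_t(f)$ is a $[0,1]$-valued martingale for
the filtration $\sigma(f,\F_t)$.

\emph{Step 2: stopping.} Fix $\delta\in(0,1)$ and an integer $K\ge1$. The
martingale $D_t(f)$ has mean $\Delta_m$ and is at most $1$. Stop it when it
first becomes at most $\delta$, or else at time $m$. This gives
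\[
\Delta_m\le\delta+\Prob\bigl(D_t(f)>\delta\text{ for all }t\le m\bigr).
\]
On this event $z_m(f)\ge A_m(f)\ge D_m(f)>\delta$. By \eqref{eq:energy}, the
part of the event on which $\sum_{t<m}\pi_t>K$ has probability at most
$1/(\delta^2K)$. Hence
\begin{equation}\label{eq:stop}
\Delta_m\le\delta+\frac1{\delta^2K}+\Prob(\Omega),\qquad
\Omega=\Bigl\{\sum_{t<m}\pi_t\le K,\ z_m(f)>\delta\Bigr\}.
\end{equation}
A stall has $\pi_t=1/2$. So on $\Omega$ we have $\nu_m\le2K$ and
$x_m(f)\ge\eta_0$, where $\eta_0=\delta4^{-K}$.

\emph{Step 3: $\Omega$ is unlikely.} For $\eta>0$, let $R(\eta)$ count the
times $t$ at which $\nu_t\le2K$ and some coset of $W_t$ has mass at least
$\eta$. Fix such a coset at the first time one exists. Each later sample
falls in it with probability at least $\eta$, and every such sample after the
first is a stall. Therefore
\begin{equation}\label{eq:R}
\E R(\eta)\le(2K+2)/\eta .
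\end{equation}

Fix $\zeta\in(0,1/2]$, and put $N=4K+3$ and $\eta_{i+1}=\zeta\eta_i^2$. Say
that $f$ \emph{skips level $i$} at time $t$ if $x_t(f)<\eta_{i+1}$ and
$x_{t+1}(f)\ge\eta_i$. At most $1/\eta_i$ cosets of $W_{t+1}$ have mass at
least $\eta_i$, and each consists of at most two cosets of $W_t$. Given
$\F_{t+1}$, a skip thus has probability at most $2\eta_{i+1}/\eta_i$, and it
is impossible if no such coset exists. By \eqref{eq:R}, the probability that
$\nu_m\le2K$ and $f$ skips level $i$ at some $t<m$ is at most $(4K+4)\zeta$.
Also, if $x_0(f)\ge\eta_N$ and $\nu_m\le2K$, then $R(\eta_N)\ge m$. This has
probability at most $(2K+2)/(m\eta_N)$.

These events cover $\Omega$. Indeed, suppose that $\Omega$ holds,
$x_0(f)<\eta_N$, and no level $i<N$ is skipped. Then for each $i<N$ the
nondecreasing sequence $x_t(f)$ visits $[\eta_{i+1},\eta_i)$ at some time
$t_i<m$. We always have $1-\pi_t\le x_t(f)/x_{t+1}(f)$, with equality unless
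the step is a stall. Hence
\[
\sum_{t_{i+2}\le t<t_i}\pi_t\ge1-\prod_{t_{i+2}\le t<t_i}(1-\pi_t)
\ge1-\frac{\eta_{i+2}}{\eta_{i+1}}\ge\frac12 .
\]
Adding these bounds for $i=0,2,\ldots,4K$ gives $\sum_{t<m}\pi_t>K$, a
contradiction.

By \eqref{eq:stop},
\[
\Delta_m\le\delta+\frac1{\delta^2K}+N(4K+4)\zeta+\frac{2K+2}{m\eta_N}.
\]
The right side does not depend on $V$ or $\mu$. It can be made arbitrarily
small by choosing $\delta$, $K$, $\zeta$ and then $m$.
\end{IEEEproof}

This lemma will be useful when there are few stalls. The next one disposes of
the other case. From now on, $u$ denotes the image of $\mu$ in $V/W_m$.

\begin{lemma}\label{lem:stall}
For $\varepsilon\in(0,1)$ and $K\ge1$,
\[
\Prob(\nu_m>K\text{ and $u$ is not $\varepsilon$-diffuse})
=O(\varepsilon^{-4}K^{-1/4}).
\]
\end{lemma}

\begin{IEEEproof}
Let $U_0\subset U_1\subset\cdots$ be the distinct spaces among the $W_t$, so
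that $\dim U_j=j$, and put $p_j=\mu(U_j)$. Call $j$ \emph{heavy} if a coset
of $U_j$ other than $U_j$ has mass at least $\varepsilon$. For heavy $j$ we
have $p_j\le1-\varepsilon$ and
$\E[p_{j+1}-p_j\mid U_0,\ldots,U_j]\ge\varepsilon^2$. The expected number of
heavy indices is thus at most $\varepsilon^{-2}$.

Condition on the whole chain $(U_j)$, and fix a heavy $j$ with $m-j>K$. The
numbers $S_i$ of stalls at $U_i$, $i\le j$, are independent, with
$\Prob(S_i=a)=(1-p_i)p_i^a$. Put $S=S_0+\cdots+S_j$. Then
\[
(1-p_j)\,\Prob(W_m=U_j)=\Prob(W_m=U_j\ne W_{m+1})=\Prob(S=m-j).
\]
If $\sum_{i\le j}p_i\le\sqrt K$, then $\E S\le\sqrt K/\varepsilon$, and the
right side is at most $1/(\varepsilon\sqrt K)$. Otherwise we use the
Kolmogorov--Rogozin inequality \cite{Rogozin}. For independent integer
variables it states that
\[
\max_a\Prob\Bigl(\sum_iS_i=a\Bigr)
=O\Bigl(\Bigl[\sum_i\bigl(1-\max_a\Prob(S_i=a)\bigr)\Bigr]^{-1/2}\Bigr).
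\]
Here the sum in brackets is $\sum_{i\le j}p_i>\sqrt K$. In both cases
$\Prob(W_m=U_j)=O(\varepsilon^{-2}K^{-1/4})$. Now sum over these $j$ and
average over the chain.
\end{IEEEproof}

We can now prove the theorem. Put $\lambda=2^{\nu_m}$ and $\psi(z)=z\phi(z)$,
and let $w$ be the class of $e_{m+1}$ in $V/W_m$. Then $z_m=\lambda u$.
Symmetrizing under $v\mapsto v+w$ shows that the mean of
$\phi(z_m(f))-\phi(z_{m+1}(f))$ given $\F_{m+1}$ equals
\[
\frac1\lambda\sum_{v\in V/W_m}\left[
\frac{\psi(\lambda u(v))+\psi(\lambda u(v+w))}2
-\psi\Bigl(\lambda\,\frac{u(v)+u(v+w)}2\Bigr)\right].
\]
On $[0,\lambda]$ we have $\psi''(z)=2(1+z)^{-3}\ge1/(4\lambda^3)$. Each
bracket is therefore at least $(u(v)-u(v+w))^2/(32\lambda)$. Since $w$ has
law $u$ given $\F_m$, we get
\begin{equation}\label{eq:defect}
\E\bigl[4^{-\nu_m}\mathcal E(u)\bigr]\le32\Delta_m,\qquad
\mathcal E(u)=\sum_wu(w)\,\|u-u(\cdot+w)\|_2^2 .
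\end{equation}

Let $M=\lceil2/\varepsilon\rceil$, $\gamma=2^{-M}\varepsilon^2/8$ and
$\beta=\varepsilon\gamma^2/2$. Choose $K$ so that the probability in
Lemma~\ref{lem:stall} is at most $\varepsilon/2$. By \eqref{eq:defect} and
Lemma~\ref{lem:stable}, for all $m$ larger than some $m_0(\varepsilon)$,
\[
\Prob(\nu_m\le K,\ \mathcal E(u)>\beta)\le\varepsilon/2 .
\]
It remains to show that $u$ is nearly uniform on a subspace whenever
$\mathcal E(u)\le\beta$ and $u(v_0)\ge\varepsilon$ for some $v_0$.

Consider the nested sets
\[
H_j=\{w:\|u-u(\cdot+w)\|_2\le2^j\gamma\},\qquad 0\le j\le M .
\]
Every $w\in H_j$ has $u(v_0+w)\ge\varepsilon/2$, so
$1\le|H_j|\le2/\varepsilon$. Thus $H_j=H_{j+1}$ for some $j<M$. Because
$H_j+H_j\subseteq H_{j+1}$, this set is a subspace $H$. The mass outside $H$
is at most $\beta/\gamma^2=\varepsilon/2$, and any two masses inside $H$
differ by at most $\varepsilon^2/8$. The total variation distance from $u$ to
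the uniform law on $H$ is at most
$\varepsilon/2+|H|\varepsilon^2/16<\varepsilon$. This proves
Theorem~\ref{thm:rigid}.

\subsection{Proof of Theorem~\ref{thm:region}(a) and Corollary~\ref{cor}}
By linearity it suffices to consider one code. Fix an integer $L\ge1$. We
will take $\delta$ small in terms of $L$, put $m_0=m_0(\delta)$, and then
take $d$ large in terms of $L$ and $\delta$. Let $d\le m\le n-d$ and
$t=m-2L$. Order the columns of a generator matrix uniformly at random. For
$0\le i\le3L$, the difference $h_{t+i}-h_t$ is the expected increase in rank
due to columns $t+1,\ldots,t+i$.

Condition on the first $t-m_0$ columns, and pass to the quotient by their
span. Let $\mu$ be the empirical law of the remaining columns, of which there
are at least $d$. The next $m_0+3L$ columns are within total variation
distance $(m_0+3L)^2/d$ of independent samples from $\mu$. Replace them by
such samples, and apply Theorem~\ref{thm:rigid} to the first $m_0$ of them.
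The increase in rank becomes the rank of $i$ independent samples from the
resulting law $u$. Outside an event of probability $\delta$, one of two cases
holds.
\begin{itemize}
\item The law $u$ is $\delta$-diffuse. Then each of the $i$ samples raises
the rank with conditional probability between $1-u(0)-2^i\delta$ and
$1-u(0)$. The expected rank is within $i2^i\delta$ of $i(1-u(0))$.
\item The law $u$ is within $\delta$ of the uniform law on a subspace of some
dimension $a$. Then the expected rank is within $i^2\delta$ of $r(a,i)$. By
Lemma~\ref{lem:random}, $r(a,i)$ is within $3\cdot2^{-i}$ of $\rho_a(i)$.
\end{itemize}
Averaging gives numbers $b,\sigma_a\ge0$ with $b+\sum_a\sigma_a\le1$ for
which the sequence
\[
\bar h_{t+i}=h_t+bi+\sum_a\sigma_a\rho_a(i),\qquad i\in\Z,
\]
satisfies $|h_{m+j}-\bar h_{m+j}|\le4\cdot2^{-L}$ whenever $|j|\le L$. Both
sequences are $1$-Lipschitz, so for every other $j$ their difference is at
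most $4\cdot2^{-L}+2|j|$. By \eqref{eq:deconv}, $\theta*\bar h\ge0$. Hence
\[
(\theta*h)_m\ge-4\cdot2^{-L}\sum_j|\theta_j|-2\sum_{|j|>L}|j\theta_j|
=-O(2^{-L}).
\]
The required size of $d$ depends only on $L$. This proves (a).

For the corollary, use the same reduction at time $t=k-L$. For independent
samples, apply Theorem~\ref{thm:rigid} directly. The quotient by the first
$t$ vectors has dimension $L+y$ for some $y\ge0$. The event $T\le k+L$
requires the next $2L$ vectors to span this quotient.

If $u$ is $\delta$-diffuse, this event needs $y\le L$ and at least one
nonzero sample, so it has probability at most $2L4^L\delta$. If $u$ is within
$\delta$ of the uniform law on a proper subspace, its probability is at most
$2L\delta$. In the remaining case we may replace the $2L$ samples by uniform
ones, at a cost of $2L\delta$. For uniform samples $T-k$ has the law of
$y+\sum_{i\le L+y}G_i$, which equals $y+G$ except with probability at most
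$2^{-L}$. Far enough along the sequence, we thus have
\[
\Prob(T-k=j)=\sum_{y=0}^j\sigma_y\,\Prob(G=j-y)+O(2^{-L}),
\qquad 0\le j\le L,
\]
for some $\sigma_y\ge0$ with sum at most $1$. Let $L\to\infty$, and pass to a
subsequence on which every $\sigma_y$ converges. The limiting weights sum to
$1$ because the limit of $T-k$ is finite. They give the law of $Y$.

\subsection{Proof of Theorem~\ref{thm:region}(b)}
We must check that the small errors in \eqref{eq:theta} do not accumulate over
a long interval.

\begin{lemma}\label{lem:concave}
Let $h$ be concave on $\Z$, and let $\xi\ge0$. Suppose that
$\nabla^2h'\le\xi$ and $\sum_m|h'_m-h_m|\le C_0$. Then for every integer
$J\ge1$, the least concave majorant of $h'$ exists and exceeds $h'$ by at
most $4\xi J^2+4C_0/J$.
\end{lemma}

\begin{IEEEproof}
Let $\ell$ be the chord of $h'$ over an integer interval $[a,b]$. Put
$g=\ell-h'$, and let $\delta=g_m$ be its maximum on $[a,b]$. It suffices to
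bound $\delta$. We have $g_a=g_b=0$ and
\begin{equation}\label{eq:semi}
g_{x-j}+g_{x+j}\ge2g_x-\xi j^2 .
\end{equation}
Thus $g_{m\pm j}\ge\delta-\xi j^2$ for $0\le j\le D$, where
$D=\min(m-a,b-m)$. Taking $j=D$ gives $\delta\le\xi D^2$, which suffices if
$D\le2J$.

Suppose that $D>2J$. Then $g\ge\delta-\xi J^2$ on $[m,m+J)$. By
\eqref{eq:semi}, $g\le(\delta+\xi J^2)/2$ on $[a,a+J)$ and on $(b-J,b]$. Each
of these three intervals contains a point where $|h'-h|\le C_0/J$. The
sequence $\ell-h=g+h'-h$ is convex, so its value at the middle point is at
most its larger value at the two outer points. Hence
\[
\delta-\xi J^2-C_0/J\le(\delta+\xi J^2)/2+C_0/J,
\]
and $\delta\le3\xi J^2+4C_0/J$.
\end{IEEEproof}

Let $h$ be as in (b), and put $\tilde h=\omega*h$. The function
$\sum_j\omega_js^j-1$ vanishes to second order at $s=1$. So $\tilde h-h$ is
the convolution of $\nabla^2h$ with a fixed summable sequence. Since
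$\sum_m|(\nabla^2h)_m|=1$, there is an absolute $C_0$ with
$\sum_m|\tilde h_m-h_m|\le C_0$. By \eqref{eq:deconv},
$\nabla^2\tilde h\le c^{-3}\varepsilon$ on $[d,n-d]$.

Choose $a\in(d,2d]$ and $b\in[n-2d,n-d)$ such that $|\tilde h-h|\le2C_0/d$ at
$a-1$, $a$, $b$ and $b+1$. Let $h'$ equal $\tilde h$ on $[a,b]$ and $h$
elsewhere. Then $\nabla^2h'\le O(\varepsilon+1/d)$ on all of $\Z$. Apply
Lemma~\ref{lem:concave} with $J=\lceil(\varepsilon+1/d)^{-1/3}\rceil$. It
gives a concave sequence $w$ with
\[
0\le w-h'\le\delta,\qquad \delta=O\bigl((\varepsilon+1/d)^{1/3}\bigr).
\]
The sequence $h'$ has slope $1$ near $-\infty$ and slope $0$ near $+\infty$,
so all slopes of $w$ lie in $[0,1]$. Also $0\le w_0\le\delta$. The
restriction of $w-w_0$ to $[0,n]$ is therefore a point $w'\in\Sigma_n$, and
$|w'-\tilde h|\le\delta$ on $[2d,n-2d]$.

Both $w'$ and $\tilde h$ are $O(1)$-Lipschitz on $\Z$, and
$\kappa*\tilde h=h$. For $3d\le m\le n-3d$ it follows that
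\[
|(\kappa*w')_m-h_m|\le\delta+O\bigl(\E[|Z|\,\mathbf 1\{|Z|>d\}]\bigr)
=\delta+O(1/d).
\]
Since $\kappa*w'\in\Ran$, this proves (b) and completes the proof of
Theorem~\ref{thm:region}.

\section{Discussion}
The simple form of the region in \cite{CHJW} survives the restriction to
binary linear codes. Random linear ensembles replace Reed--Solomon codes, and
$\theta$ replaces the negative second difference. Setting $Q=0$ in
Section~II-A formally gives back the description in \cite{CHJW}. Up to
normalization, the kernel \eqref{eq:Z} is the crank generating function of
\cite{AG} at $q=1/2$.

Over the binary alphabet, averaging does not conceal linearity. Take $n=2k$.
Using $2\min(a,b)=a+b-|a-b|$ and the symmetry of $Z$, one sees that every
vertex of $\Ran$ satisfies
\[
2h_k-h_{\lfloor3k/2\rfloor}\le k-\E|Z|+o(1),\qquad \E|Z|=1.700\ldots
\]
By Theorem~\ref{thm:region}, so does every point of $\Lin$. Now choose
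$\mathbf X$ uniformly from a list of $2^k$ independent uniform binary words.
The mean of $k-h_k$ tends to $\E\log_2(1+N)=0.827\ldots$, where $N$ is
Poisson with mean $1$. For some list the left side is then at least $k-1.655$
when $k$ is large. So \eqref{eq:theta} fails for nonlinear binary codes, much
as Ingleton's inequality fails for nonlinear codes before averaging. For
short codes, an advantage of nonlinearity on the erasure channel was found in
\cite{LMC}.

The theorems have three limitations. First, the ends of the index range must
be excluded: the repetition code has $h_m=\min(m,1)$, and so
$(\theta*h)_2\approx-0.39$ at every length. Second, the proof gives only very
slow convergence of $\varepsilon_d$. Third, we have treated only $\GF(2)$.
The symmetry behind \eqref{eq:energy} uses the fact that an affine line has
two points, and over larger fields a version of Theorem~\ref{thm:rigid} would
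also have to allow for codes defined over subfields. We leave open both that
case and the region of all binary random vectors.

\end{document}
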